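\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mte}{\mathcal{E}}
\newcommand{\mtf}{\mathcal{F}}
\newcommand{\mtn}{\mathcal{N}}
\newcommand{\Acik}{A{\c{c}}{\i}kme{\c{s}}e}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{A Direct Proof of the Funnel Invariance Condition for
Incrementally Quadratic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the funnel invariance theorem of Kim,
Luo, and \Acik. The theorem states that a differential linear matrix
inequality (DLMI) certifies a time-varying ellipsoidal funnel when the
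disturbance is bounded and the nonlinearity obeys an incremental
quadratic constraint with a block-diagonally parameterized multiplier.
The proof evaluates the DLMI on one vector and reads off the dissipation
inequality. It needs no Schur complement, congruence transformation, or
auxiliary lemma. The theorem is obtained in its full generality, after a
misprint in the DLMI is corrected; a scalar example shows that the
correction is necessary. For locally Lipschitz dynamics with bounded
gain and nominal input, and a funnel of positive level, the same
computation also covers channel-wise norm bounds that hold only inside
the funnel, with multipliers that may be singular.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ funnel} is a moving set around a nominal trajectory
that a feedback controller does not allow the system to leave, whichever
admissible disturbance acts on it. If such a set avoids the obstacles
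and respects the actuator limits, then every motion that starts in it is
safe. A method for computing funnels therefore rests on a checkable
condition for invariance.

Kim, Luo, and \Acik{} \cite[Theorem~12]{kim2025} give such a condition
for nonlinearities described by incremental quadratic constraints
($\delta$QCs). It is a differential linear matrix inequality (DLMI) in
the shape of the funnel, a reparameterized gain, and the multipliers,
and their synthesis method is built on it. Their proof applies a
congruence transformation, takes a Schur complement, refactors the
result, and applies a second congruence. After four intermediate block
matrix inequalities, it evaluates the last one on a vector to obtain a
dissipation inequality. Two lemmas and a cited result on images of
ellipsoids then yield invariance.

This paper shows that the DLMI does not have to be transformed. In
suitable variables, its first block row contains the state equation and
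its last block row contains the signal that enters the $\delta$QC.
Evaluating the DLMI on these variables gives the dissipation inequality
at once.

\subsection{Related work}

The closest predecessor of the proof in \cite{kim2025} is the
time-invariant result of \Acik, Carson, and Bayard \cite{acikmese2011},
presented separately in \cite[Theorem~1]{acikmese2015}. The
block-diagonal parameterization of the multipliers appears there, as
does the same chain of matrix operations. The parameterization is also
used for observer-based control in \cite{xu2021}. For the special case
of one Lipschitz bound, \cite[Theorem~1]{kim2023} derives a DLMI by the
S-procedure, a Schur complement, and a congruence. These three standard
tools \cite{boyd1994} also underlie the recent discrete-time
output-feedback conditions of \cite{chang2026}. Another route to
invariance is Nagumo's boundary condition, used for sum-of-squares
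funnels in \cite{jaffar2026}. It starts from a bound on the derivative
of the Lyapunov function, which here is the main thing to be proved.

The ingredients of our proof are known. The variable $z=Q^{-1}\eta$ is
the dual coordinate of convex state-feedback design, used explicitly by
Manchester and Slotine \cite{manchester2017}. The last component of our
test vector is the optimizer in the variational description of the Schur
complement \cite[Appendix~A.5.5]{boyd2004}. The integrating factor is
the one in \cite{kim2025}, and support functions are a basic tool of
ellipsoidal calculus \cite{kurzhanski1997}. The saving comes from
writing the two system equations in the variables of the DLMI, so that
none of the intermediate matrices has to be formed.

\subsection{Statement of contributions}

\noindent\textbf{1)} We give a self-contained proof of the invariance
theorem of \cite{kim2025} from a single scalar identity
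(Theorem~\ref{thm:main}). The multiplier transformation is general, and
the nonlinearity may depend on the disturbance. The statement corrects a
misprint, without which correction it fails (Example~\ref{ex:misprint}).

\noindent\textbf{2)} We apply the same identity to channel-wise norm
bounds that are valid only in the funnel, with possibly singular
multipliers (Corollary~\ref{cor:local}). This supplement assumes locally
Lipschitz dynamics, bounded gain and nominal input, and a positive
funnel level. The proof of the theorem does not use it.

\subsection{Notation}

The sets of symmetric and of positive definite $n\times n$ matrices are
$\mathbb{S}^n$ and $\mathbb{S}^n_{++}$. The norm $\norm{\cdot}$ is
Euclidean, $(a,b)$ stacks the column vectors $a$ and $b$, and $\oplus$
is the Minkowski sum. A block marked $\star$ is determined by symmetry.
Time arguments are usually dropped.

\section{Nonlinear Systems, Funnels, and Multipliers}

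We recall the setting of \cite{kim2025}.

\subsection{Nonlinear systems}

The system is
\begin{equation}
\dot x=f(t,x,u,w),\quad t\in[t_0,t_f],
\label{eq:system}
\end{equation}
with state $x\in\mathbb{R}^{n_x}$, input $u\in\mathbb{R}^{n_u}$, and a
measurable disturbance $w(t)\in\mathbb{R}^{n_w}$ such that
$\norm{w(t)}\le w_{max}$ almost everywhere. Solutions are absolutely
continuous and satisfy \eqref{eq:system} almost everywhere.

Fix a nominal solution $\bar x$ with input $\bar u$ and zero
disturbance. The deviations $\eta=x-\bar x$ and $\xi=u-\bar u$ obey
\begin{subequations}
\label{eq:incremental}
\begin{align}
\dot\eta&=A(t)\eta+B(t)\xi+F(t)w+E\,\delta p(t,\delta q),
\label{eq:eta}\\
\delta q&=C\eta+D\xi+Gw,
\label{eq:dq}
\end{align}
\end{subequations}
where $\delta p\in\mathbb{R}^{n_p}$ is the remainder of the
linearization along the nominal solution and
$\delta q\in\mathbb{R}^{n_q}$ is its argument. Any exact representation
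of the form \eqref{eq:incremental} may be used below.

\subsection{Funnels and their invariance}

Let $Q(t)\in\mathbb{S}^{n_x}_{++}$,
$K(t)\in\mathbb{R}^{n_u\times n_x}$, and $c_Q\ge0$, and put
$V(t,\eta)=\eta^\top Q(t)^{-1}\eta$. The state funnel, the input funnel,
and the full funnel are
\begin{align*}
\mte_\eta(t)&=\{\eta\mid V(t,\eta)\le c_Q\},\\
\mte_\xi(t)&=\{(c_QKQK^\top)^{1/2}y\mid\norm y\le1\},\\
\mtf(t)&=(\{\bar x(t)\}\oplus\mte_\eta(t))\times
(\{\bar u(t)\}\oplus\mte_\xi(t)).
\end{align*}

\begin{defn}
A \emph{closed-loop solution} is a solution of \eqref{eq:system} with
$u=\bar u+K\eta$ and a disturbance as above. The funnel $\mtf$ is
\emph{invariant} if every closed-loop solution with
$\eta(t_0)\in\mte_\eta(t_0)$ has $(x(t),u(t))\in\mtf(t)$ for all
$t\in[t_0,t_f]$.
\end{defn}

\subsection{Block-diagonal multipliers for the $\delta$QC}

Fix a nonsingular matrix $T(t)$ of order $n_q+n_p$ whose lower right
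$n_p\times n_p$ block $T_{22}(t)$ is nonsingular, and write
\begin{equation}
\begin{bmatrix}a\\ b\end{bmatrix}\coloneqq
\begin{bmatrix}T_{11}&T_{12}\\ T_{21}&T_{22}\end{bmatrix}
\begin{bmatrix}\delta q\\ \delta p(t,\delta q)\end{bmatrix}.
\label{eq:ab}
\end{equation}

\begin{defn}
\label{def:N}
The set $\mtn(t)$ consists of the pairs of nonsingular matrices
$N_1\in\mathbb{S}^{n_q}$, $N_2\in\mathbb{S}^{n_p}$ such that
\begin{equation}
a^\top N_1^{-1}a-b^\top N_2^{-1}b\ge0
\quad\text{for all }\delta q.
\label{eq:dQC}
\end{equation}
\end{defn}

In the terminology of \cite{kim2025}, \eqref{eq:dQC} says that
$T^\top\blkdiag(N_1^{-1},-N_2^{-1})T$ is an incremental multiplier
matrix.

\section{Invariance Condition by DLMI}

\subsection{The theorem and its proof}

For $Y\in\mathbb{R}^{n_u\times n_x}$ and a decay rate $\alpha$, the
blocks of the DLMI are built from
\begin{gather*}
L=CQ+DY,\qquad \hat E=ET_{22}^{-1},\qquad \hat F=F-\hat ET_{21}G,\\
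\Lambda=T_{12}T_{22}^{-1},\qquad\Sigma=T_{11}-\Lambda T_{21},\\
H_{11}=AQ+BY-\hat ET_{21}L+\tfrac{\alpha}{2}Q.
\end{gather*}

\begin{thm}[Kim, Luo, and \Acik]
\label{thm:main}
Let $\alpha\ge0$ and $c_Q\ge w_{max}^2$, and let
$Q:[t_0,t_f]\to\mathbb{S}^{n_x}_{++}$ be absolutely continuous. Let $Y$,
$\lambda_w$, $N_1$, $N_2$ be functions of time such that, for almost all
$t$, we have $0\le\lambda_w\le\alpha$, $(N_1,N_2)\in\mtn(t)$, and
\begin{equation}
\setlength{\arraycolsep}{3pt}
H\coloneqq
\begin{bmatrix}
H_{11}+H_{11}^\top-\dot Q&\star&\star&\star\\
N_2\hat E^\top&-N_2&\star&\star\\
\hat F^\top&0&-\lambda_wI&\star\\
\Sigma L&\Lambda N_2&\Sigma G&-N_1
\end{bmatrix}\preceq0.
\label{eq:DLMI}
\end{equation}
Then, with $K=YQ^{-1}$, every closed-loop solution satisfies
\begin{equation}
\dot V+\alpha V-\lambda_w\norm w^2\le0
\label{eq:dissipation}
\end{equation}
almost everywhere, and the funnel $\mtf$ is invariant.
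\end{thm}

\begin{proof}
Along a closed-loop solution, define $z$, $y_1$, $y_2$ for almost all
$t$ by
\begin{equation}
Qz=\eta,\qquad N_1y_1=a,\qquad N_2y_2=b.
\label{eq:variables}
\end{equation}
Then $\dot V=2z^\top\dot\eta-z^\top\dot Qz$. Also $\xi=Yz$,
$\delta q=Lz+Gw$, and $\delta p=T_{22}^{-1}(N_2y_2-T_{21}\delta q)$. So
\eqref{eq:eta} and the first row of \eqref{eq:ab} read
\begin{align*}
\dot\eta+\tfrac{\alpha}{2}\eta&=H_{11}z+\hat EN_2y_2+\hat Fw,\\
a&=\Sigma Lz+\Lambda N_2y_2+\Sigma Gw.
\end{align*}
The coefficients on the right are $H_{11}$ and, up to symmetry, all five
nonzero off-diagonal blocks of $H$. Hence, for $v=(z,y_2,w,y_1)$,
\begin{align}
v^\top Hv
&=2z^\top(\dot\eta+\tfrac{\alpha}{2}\eta)+2y_1^\top a\nonumber\\
&\qquad-z^\top\dot Qz-y_2^\top b-\lambda_w\norm w^2-y_1^\top a
\nonumber\\
&=\bigl(\dot V+\alpha V-\lambda_w\norm w^2\bigr)
+\bigl(y_1^\top a-y_2^\top b\bigr).
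\label{eq:identity}
\end{align}
The left side is nonpositive by \eqref{eq:DLMI}, and the last bracket is
nonnegative by \eqref{eq:dQC}. This proves \eqref{eq:dissipation}.

Since $\lambda_w\norm w^2\le\alpha c_Q$, the absolutely continuous
function $e^{\alpha t}(V-c_Q)$ is nonincreasing by
\eqref{eq:dissipation}. If $V\le c_Q$ at $t_0$, then $V\le c_Q$ at every
$t$, that is, $\eta\in\mte_\eta$. In that case the Cauchy--Schwarz
inequality gives, for every $h\in\mathbb{R}^{n_u}$,
\[
h^\top K\eta\le\sqrt{c_Q}\,\norm{Q^{1/2}K^\top h}
=\max_{\zeta\in\mte_\xi}h^\top\zeta .
\]
No hyperplane strictly separates $K\eta$ from the compact convex set
$\mte_\xi$, so $\xi=K\eta\in\mte_\xi$.
\end{proof}

\subsection{Relation to the original statement}

The statement in \cite{kim2025} is the case $\alpha>0$ and
$c_Q=w_{max}^2$. Absolute continuity of $Q$ includes the continuously
differentiable functions considered there, as well as the continuous,
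piecewise smooth ones produced by its discretization. Neither uniqueness
of solutions nor any regularity of the multipliers in time was used.

The DLMI is printed in \cite{kim2025} with $D$ in the two places where
\eqref{eq:DLMI} has $G$, namely in $\hat F$ and in $\Sigma G$. This is a
misprint. Both blocks act on $w$, so the printed sizes agree only when
$n_u=n_w$. Moreover, the proof there treats $(C+DK)\eta+Dw$ as
$\delta q$, whereas \eqref{eq:dq} has $Gw$, and the earlier DLMI in
\cite[(11)]{kim2023} does contain $G$. The literal version can fail even
when the sizes agree.

\begin{example}
\label{ex:misprint}
Take $\dot x=-x+1-\cos w$, with an unused scalar input, the zero nominal
solution, and $w_{max}=\pi/2$. Here $A=-1$, $B=C=D=F=0$, $E=G=1$, and
$\delta p=1-\cos\delta q$, so $|\delta p|\le|\delta q|$. Choose $T=I$,
$Y=0$, $\alpha=\lambda_w=1$, and $Q=N_1=N_2=1/4$. Then \eqref{eq:dQC}
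holds. With $D$ in place of $G$, the quadratic form of $H$ is
\[
-\tfrac14(v_1-v_2)^2-v_3^2-\tfrac14v_4^2\le0 .
\]
For $c_Q=w_{max}^2$ the state funnel is $|x|\le\pi/4$. But $x=\pi/4$ and
$w\equiv\pi/2$ give $\dot x=1-\pi/4>0$, and the solution leaves the
funnel.
\end{example}

\section{Lipschitz and L-smooth Nonlinearities}

The explicit multipliers used for synthesis in \cite{kim2025} go beyond
Definition~\ref{def:N} in two ways. Their parameters may vanish, which
makes $N_1$ or $N_2$ singular. Also, the underlying bound on the
nonlinearity may hold only inside the funnel. The identity
\eqref{eq:identity} remains useful here, because it holds for any
solution of \eqref{eq:variables} and involves no inverse of $N_1$ or
$N_2$.

Split $\delta q$ and $\delta p$ into channels $\delta q_{[i]}$ and
$\delta p_{[i]}$, $i=1,\dots,n_c$, and let $L_i$ and $G_i$ be the
matching block rows of $L$ and $G$. Take $T=I$ and
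\begin{equation}
N_1=\blkdiag_i(\lambda_iI),\qquad
N_2=\blkdiag_i(\lambda_i\gamma_i^2I),
\label{eq:channel_N}
\end{equation}
where $\lambda_i(t)\ge0$ and $\gamma_i(t)\ge0$.

\begin{corr}
\label{cor:local}
Let $f$ be continuous, and Lipschitz in $(x,u)$ on compact subsets of
its domain. Let $\bar u$ and $Y$ be measurable and bounded, and let
$c_Q>0$. Assume the hypotheses of Theorem~\ref{thm:main} with $T=I$ and
\eqref{eq:channel_N}, but replace $(N_1,N_2)\in\mtn(t)$ by the condition
that
\begin{equation}
\norm{\delta p_{[i]}}\le\gamma_i\norm{\delta q_{[i]}},
\quad i=1,\dots,n_c,
\label{eq:local}
\end{equation}
whenever $\eta\in\mte_\eta(t)$, $\xi=K\eta$, and $\norm w\le w_{max}$.
Then $\mtf$ is invariant.
\end{corr}

\begin{proof}
Let $\eta\in\mte_\eta(t)$. A negative semidefinite matrix has a zero row
wherever it has a zero diagonal entry. Since $\Sigma=I$, the equality
$\lambda_i=0$ thus forces $L_i=0$ and $G_i=0$, and hence
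$\delta q_{[i]}=0$. By \eqref{eq:local}, $\lambda_i\gamma_i^2=0$ then
forces $\delta p_{[i]}=0$. With the convention $0/0=0$, the vectors
\[
y_{1,[i]}=\delta q_{[i]}/\lambda_i,\qquad
y_{2,[i]}=\delta p_{[i]}/(\lambda_i\gamma_i^2)
\]
therefore solve \eqref{eq:variables}, and \eqref{eq:local} gives
$y_2^\top b\le y_1^\top a$ channel by channel. By \eqref{eq:identity},
every closed-loop solution satisfies \eqref{eq:dissipation} at almost
all times at which $V\le c_Q$.

Now fix a closed-loop solution with $\eta(t_0)\in\mte_\eta(t_0)$, and
change its disturbance on a null set so that $\norm w\le w_{max}$
everywhere. The closed-loop vector field is measurable in $t$, and on
compact sets it is bounded and Lipschitz in $\eta$. Such a field has a
unique solution from each initial state, which continues as long as it
stays bounded \cite[Section~I.5]{hale1980}. For $0<\theta<1$, let
$\eta_\theta$ be the solution from $\theta\eta(t_0)$. Along it,
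$e^{\alpha t}(V-c_Q)$ starts negative and is nonincreasing up to its
first zero, so it has no zero. Hence $\eta_\theta$ exists on $[t_0,t_f]$
and stays in $\mte_\eta$. Gr\"onwall's inequality gives
$\eta_\theta(t)\to\eta(t)$ as $\theta\to1$, so
$\eta(t)\in\mte_\eta(t)$. The inclusion $K\eta\in\mte_\xi$ follows as in
Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
In the L-smooth case of \cite{kim2025}, one has $G_i=0$, the bound
$\norm{\delta p_{[i]}}\le\beta_i\norm{\delta q_{[i]}}^2$, and the
additional constraint
\[
\begin{bmatrix}s_iI&L_i\\ L_i^\top&Q\end{bmatrix}\succeq0 .
\]
Evaluating this matrix on $(h,-z)$ gives
$s_i\norm h^2-2h^\top\delta q_{[i]}+V\ge0$ for all $h$, and so
$\norm{\delta q_{[i]}}^2\le s_iV$. If $\beta_i$ is valid on the funnel,
then \eqref{eq:local} holds with $\gamma_i^2=c_Qs_i\beta_i^2$. For
$c_Q=1$, \eqref{eq:channel_N} is then the L-smooth multiplier of
\cite{kim2025}.
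\end{rem}

\section{Conclusion}

On the vector $(Q^{-1}\eta,N_2^{-1}b,w,N_1^{-1}a)$, the quadratic form
of the DLMI \eqref{eq:DLMI} is the sum of the dissipation expression and
the $\delta$QC expression. This identity, an integrating factor, and the
Cauchy--Schwarz inequality prove the invariance theorem of
\cite{kim2025}, with its misprint corrected. Under the additional
assumptions of Corollary~\ref{cor:local}, the identity also certifies
funnels computed with singular or locally valid Lipschitz and L-smooth
multipliers.

\end{document}
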